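\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{{\rm I}_d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{How Far Can Strong Convexity of the Mirror Function Be Relaxed in Mirrored Stein Variational Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Richt\'arik proved a descent lemma for population limit Mirrored Stein Variational Gradient Descent (MSVGD) with an $(L_0,L_1)$-smooth mirrored potential and a strongly convex mirror function. We determine how far strong convexity can be weakened. We consider regular radial kernels, mirror functions whose inverse Hessian has at most linear increments, and $(L_0,L_1)$-smooth targets satisfying two first moment conditions. In this setting, a descent lemma holds uniformly on KL balls if and only if an explicit constant $\Gamma$ is finite. For large $\Gamma$, the best step-size is of order $1/\Gamma$, up to a logarithm. For a family of mirror functions on the orthant growing like $|\theta|^r$, the threshold is $r=3/2$. Below it, and in particular for the entropic mirror function, descent fails for every target in the class and every step-size. With the Gaussian kernel, one step can then turn an arbitrarily small KL divergence into an infinite one. With half-integer Mat\'ern kernels in dimension one, one step can create an atom, so the iterates do not converge to the target.
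\end{abstract}

\section{Introduction}

Mirror descent \cite{NY} minimizes a function $F$ over a convex set $\Omega\subset\R^d$ by moving in a dual variable:
\[
\nabla\Psi(\theta_{n+1})=\nabla\Psi(\theta_n)-\gamma\nabla F(\theta_n).
\]
Its classical analysis takes the mirror function $\Psi$ to be strongly convex, which means that the conjugate $\Psi^*$ has a bounded Hessian. In optimization, a descent lemma can be had without this requirement \cite{BBT}.

Mirrored Stein Variational Gradient Descent (MSVGD) \cite{SLM} uses the same change of variable to sample from a distribution $\pi$ on $\Omega$. Write $\bar\pi=\nabla\Psi_\#\pi=e^{-V}$. Sun and Richt\'arik \cite{SR} gave a step-size, independent of the trajectory, for which the population limit of MSVGD decreases the KL divergence. In place of a bounded Hessian for $V$ they assume
\begin{equation}\label{eq:L0L1}
\norm{\nabla^2V}\le L_0+L_1|\nabla V|,
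\end{equation}
together with tail and growth conditions. They still need a bounded Hessian for $\Psi^*$.

This leaves out perhaps the simplest constrained problem in which \eqref{eq:L0L1} arises. For a Gamma distribution on $(0,\infty)$ and the entropic mirror function $\Psi(\theta)=\theta\log\theta-\theta$, we have
\[
V(x)=e^x-ax+\text{const},\qquad \Psi^*(x)=e^x .
\]
Both functions satisfy \eqref{eq:L0L1}, and neither has a bounded Hessian. The entropic mirror function on the orthant is also the one used for post-selection inference in \cite{SLM}. One may therefore hope to relax the smoothness of $\Psi^*$ as \cite{SR} relaxes that of $V$.

We show that only half of this relaxation is possible. In the family of examples in Section~\ref{sec:threshold}, the growth $\norm{\nabla^2\Psi^*}\lesssim 1+|\nabla\Psi^*|^{\beta}$ is compatible with a descent lemma for $\beta\le1/2$, and for no larger $\beta$.

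\subsection{Related work}

SVGD is due to \cite{LW}. The first descent estimate \cite{Liu} restricts the step-size along the trajectory, so that each update is invertible. A constant step-size was obtained in \cite{Korba} under a bound on the trajectory, in \cite{SSR} under Talagrand's $\mathrm T_1$ inequality, and in \cite{SKR} for potentials satisfying \eqref{eq:L0L1}, a condition introduced in \cite{Zhang}. Recently, \cite{LGLN} removed the transport inequality for upper smooth potentials.

These four results assume that the kernel's feature map has a bounded derivative in the variable in which the particles move. For MSVGD with a radial kernel on $\Omega$, this is equivalent to strong convexity of $\Psi$. Strong convexity is also a standing assumption in \cite{SLM,SR,SMN}. We know of no earlier result on whether it is needed.

Known obstructions for SVGD concern the failure of Stein discrepancies to control weak convergence \cite{GM} and the absence of exponential rates in continuous time \cite{DNS}. Ours comes from time discretization. It is closer in spirit to the divergence of Euler schemes caused by rare excursions to regions with large coefficients \cite{HJK}.

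Our sufficiency proof follows the Taylor expansion used in \cite{Liu,Korba,SSR,SKR}. It also uses the self-bounding property of generalized smooth functions \cite{Li}. A bound on the mean gradient in terms of the KL divergence, without a transport inequality, is likewise an ingredient of \cite{LGLN}.

\subsection{Contributions}

The following statements hold under Assumptions~\ref{a:mirror}--\ref{a:int} of Section~\ref{sec:assump}.
\begin{itemize}
\item We find a necessary and sufficient condition, $\Gamma<\infty$, for a descent lemma that is uniform on KL balls. For large $\Gamma$, with the other data fixed, the best step-size lies between $c/\Gamma$ and $C\log\Gamma/\Gamma$. It follows that the dependence of the step-size of \cite{SR} on the strong convexity constant is optimal up to a logarithm.
\item If $\Omega$ contains a ray along which $\norm{\nabla^2\Psi}^2$ is integrable, then no target admits such a descent lemma. For a family of mirror functions on the orthant growing like $|\theta|^r$, this gives the sharp threshold $r=3/2$.
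\item Below this threshold, for every step-size, there are initial distributions arbitrarily close to $\pi$ in KL for which the method fails badly. With the Gaussian kernel, in any dimension, the next iterate has infinite KL divergence. With a half-integer Mat\'ern kernel, in dimension one, the iterates do not converge weakly to $\pi$. In the latter case, for Gamma and half-normal targets, the Mirrored Stein Fisher information stays bounded away from zero.
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes notation and recalls the algorithm. Section~\ref{sec:assump} lists the assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses their scope. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, and $\norm{\cdot}$, $\norm{\cdot}_{HS}$ for the operator and Hilbert--Schmidt norms. The Jacobian of $h$ is $Jh=(\partial_jh_i)_{ij}$, and $\BB(x,\delta)$ is a closed ball. Constants denoted $C$ may change from line to line.

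The KL divergence $\KL(\mu\mid\pi)$ is convex and weakly lower semicontinuous in $\mu$, and is invariant under diffeomorphisms. It satisfies the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\int f\,d\mu\le\KL(\mu\mid\pi)+\log\int e^f\,d\pi\qquad(f\ge0).
\end{equation}

\subsection{Mirrored Stein Variational Gradient Descent}

Let $\Omega$ be open and convex. We identify $\theta\in\Omega$ with $x=\nabla\Psi(\theta)$, so that $\theta=\nabla\Psi^*(x)$, and we put $\bar\mu=\nabla\Psi_\#\mu$. Define
\[
W(\theta)=\nabla^2\Psi(\theta)^{-1}=\nabla^2\Psi^*(x),\qquad b(\theta)=\nabla V(x).
\]
We use a kernel $k(\theta,\eta)=\kappa(\theta-\eta)$ in the primal variable. Let $\cH$ be the $d$-fold product of its reproducing kernel Hilbert space on $\R^d$. The MSVGD direction and the Mirrored Stein Fisher information are
\begin{equation}\label{eq:g}
g_\mu(\theta)=\int\big[\kappa(\theta-\eta)b(\eta)+W(\eta)\nabla\kappa(\theta-\eta)\big]\,d\mu(\eta),
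\qquad I(\mu)=\norm{g_\mu}_{\cH}^2 .
\end{equation}
These are the quantities of \cite{SLM,SR}, written after integration by parts so that $\mu$ need not have a density. We use the same linear formula for finite measures. The reproducing property gives
\begin{equation}\label{eq:stein}
\langle g_\mu,h\rangle_{\cH}=\int\big[b\cdot h-\tr(WJh)\big]\,d\mu\qquad(h\in\cH).
\end{equation}
One step of population limit MSVGD maps $\mu$ to $\mu^+$, where
\[
\bar\mu^+=(T_\mu)_\#\bar\mu,\qquad T_\mu(x)=x-\gamma g_\mu(\nabla\Psi^*(x)).
\]
The iterates are $\mu_{n+1}=\mu_n^+$. Since $JT_\mu=\Id-\gamma Jg_\mu\,W$, we have
\begin{equation}\label{eq:det}
\det JT_\mu(x)=\det\big(\Id-\gamma W(\theta)Jg_\mu(\theta)\big).
\end{equation}

\section{Assumptions}\label{sec:assump}

\begin{assumption}\label{a:mirror}
$\Psi\in C^3(\Omega)$ has a positive definite Hessian, $\nabla\Psi(\Omega)=\R^d$, and for some $\ell\ge0$,
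\[
\norm{W(\theta)-W(\eta)}\le\ell\,(1+|\theta-\eta|)\qquad(\theta,\eta\in\Omega).
\]
\end{assumption}

The last inequality holds with $\ell=1/K$ when $\Psi$ is strongly $K$-convex. It also holds when $W$ is Lipschitz. An example is the entropic mirror function on the orthant, where $W=\operatorname{diag}(\theta)$.

\begin{assumption}\label{a:kernel}
$\kappa(u)=\phi(|u|)$ is positive definite, $\phi(0)=1$, and $\phi'<0$ on $(0,\infty)$. Moreover, $\kappa\in C^2$ has a Lipschitz Hessian, and $(1+|u|)\big(|\nabla\kappa(u)|+\norm{\nabla^2\kappa(u)}\big)\le B$.
\end{assumption}

Gaussian and inverse multiquadric kernels qualify, with any fixed bandwidth. So do Mat\'ern kernels of order $3/2,5/2,\dots$. By the reproducing property,
\begin{equation}\label{eq:rkhs}
|h(\theta)|\le\norm h_{\cH},\qquad \norm{Jh(\theta)}_{HS}^2\le B\norm h_{\cH}^2,\qquad
\norm{g_\mu}_{\cH}\le\int\big(|b|+\sqrt{Bd}\,\norm W\big)\,d\mu .
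\end{equation}

\begin{assumption}\label{a:V}
$\bar\pi=e^{-V}$ is a probability density with a finite first moment, and $V\in C^2(\R^d)$ satisfies \eqref{eq:L0L1}.
\end{assumption}

\begin{assumption}\label{a:int}
$\int\norm W\,d\pi<\infty$.
\end{assumption}

Assumption~\ref{a:int} ensures that $g_\pi$ is defined. Under Assumption~\ref{a:mirror}, it holds whenever $\pi$ has a finite mean. The last assumption is used only in Theorems~\ref{t:gauss} and~\ref{t:matern}.

\begin{assumption}\label{a:smooth}
$\Psi$ is $C^\infty$, and each derivative of $W$ of positive order is bounded on $\Omega$.
\end{assumption}

\section{Main Theory}\label{sec:main}

Two lemmas control the potential and the mirror map under a displacement in the dual space.

\begin{lemma}\label{l:V}
Under Assumption~\ref{a:V}, $V(x)\to\infty$ as $|x|\to\infty$. Put $E=1+V-\min V$. There are constants $L,C_V$, depending only on $V$, such that for all $x,z$ and every probability measure $\mu$,
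\[
|\nabla V|+\norm{\nabla^2V}\le LE,\qquad E(x+z)\le e^{L|z|}E(x),\qquad \int E\,d\mu\le C_V\big(1+\KL(\mu\mid\pi)\big).
\]
\end{lemma}

\begin{lemma}\label{l:move}
Under Assumption~\ref{a:mirror}, for $\eta=\nabla\Psi^*(x)$ and all $z\in\R^d$,
\[
|\nabla\Psi^*(x+z)-\eta-W(\eta)z|\le\big(1+|W(\eta)z|\big)\big(e^{\ell|z|}-1\big).
\]
\end{lemma}

Call a probability measure $\mu$ \emph{admissible} if $\int(E+\norm W)\,d\mu<\infty$. For such $\mu$, the field $g_\mu$ belongs to $\cH$ and is bounded. By the two lemmas and Assumption~\ref{a:mirror}, a bounded dual displacement changes $E+\norm W$ by a bounded factor. Hence all later iterates are admissible too. The target $\pi$ is admissible, and integration by parts in \eqref{eq:stein}, in the variable $x$, gives $g_\pi=0$.

\begin{definition}
For $\Delta>0$, let $\gamma^*(\Delta)$ be the supremum of the step-sizes $\gamma\ge0$ such that $\KL(\mu^+\mid\pi)\le\KL(\mu\mid\pi)$ for every admissible $\mu$ with $\KL(\mu\mid\pi)\le\Delta$.
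\end{definition}

Theorem~1 of \cite{SR} implies $\gamma^*(\Delta)>0$ under its hypotheses. Its step-size also involves a moment of $\bar\mu_0$, but those hypotheses bound that moment in terms of $\Delta$. We show that $\gamma^*$ is governed by
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_\Omega\frac{\Lambda}{E},\qquad\text{where}\quad \Lambda=|Wb|+\norm W^2 .
\end{equation}
If $\Psi$ is strongly $K$-convex, then $\Gamma\le L/K+1/K^2$.

\begin{proposition}\label{p:step}
Suppose Assumptions~\ref{a:mirror}--\ref{a:V} hold, $\Gamma<\infty$ and $\KL(\mu\mid\pi)<\infty$. Put
\[
D=B\big(\Gamma+\ell L+\ell\sqrt\Gamma\big)+L\big(1+L+\sqrt{Bd\Gamma}\big).
\]
Then $\mu$ is admissible. If $\gamma D\int E\,d\mu\le\frac12$, then $\KL(\mu^+\mid\pi)\le\KL(\mu\mid\pi)-\frac\gamma2I(\mu)$.
\end{proposition}

\begin{theorem}[Sufficiency]\label{t:pos}
Suppose Assumptions~\ref{a:mirror}--\ref{a:V} hold and $\Gamma<\infty$. There is $c>0$, depending only on $V,\kappa,\ell$, with the following property. If $\KL(\mu_0\mid\pi)\le\Delta$ and $0<\gamma\le c/\big((1+\Gamma)(1+\Delta)\big)$, then
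\[
\KL(\mu_{n+1}\mid\pi)\le\KL(\mu_n\mid\pi)-\frac\gamma2I(\mu_n)
\qquad\text{and}\qquad
\frac1n\sum_{k=0}^{n-1}I(\mu_k)\le\frac{2\Delta}{n\gamma}.
\]
\end{theorem}

The main result is the converse. We use the convention $\log\Gamma/\Gamma=0$ when $\Gamma=\infty$.

\begin{theorem}[Necessity]\label{t:neg}
Fix $\ell\ge0$, $\Delta>0$, and $\kappa,V$ satisfying Assumptions~\ref{a:kernel} and~\ref{a:V}. There is a constant $C$, depending only on these data, with the following property. Let $\Psi$ satisfy Assumptions~\ref{a:mirror} and~\ref{a:int}, with $\pi=\nabla\Psi^*_\#e^{-V}$, and suppose $C\le\Gamma\le\infty$. Then for every $\gamma>C\log\Gamma/\Gamma$ there is an admissible $\mu_0$ with
\[
\KL(\mu_0\mid\pi)\le\Delta,\qquad \KL(\mu_1\mid\pi)\ge\Big(1+\frac1{2d}\Big)\Delta .
\]
\end{theorem}

Thus, under Assumptions~\ref{a:mirror}--\ref{a:int}, we have $\gamma^*(\Delta)>0$ if and only if $\Gamma<\infty$. For $C\le\Gamma<\infty$,
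\[
\frac{c}{(1+\Delta)(1+\Gamma)}\le\gamma^*(\Delta)\le\frac{C\log\Gamma}{\Gamma}.
\]

The mechanism is as follows. Moving a mass $m$ to a remote point costs about $mE$ in KL divergence. It changes the Jacobian of the update near that point by about $\gamma m\Lambda$. Where $\Lambda/E$ is large, a cheap perturbation therefore makes the update fold. A second small mass, placed on the fold, is compressed by the update, and this increases the KL divergence.

\begin{remark}
With all other data fixed, the step-size of \cite{SR} is of order $K^2$ as the strong convexity constant $K$ tends to zero. For $\Psi=K|\theta|^2/2$ on $\R^d$, we have $\ell=0$ and $\Gamma\ge K^{-2}$. Theorem~\ref{t:neg} gives $\gamma^*(\Delta)=O(K^2\log(1/K))$, so the power of $K$ cannot be improved.
\end{remark}

\subsection{Stronger Results for Gaussian and Mat\'ern Kernels}

Theorem~\ref{t:neg} leaves room for a bound on the KL divergence up to a constant factor, or for convergence without monotonicity. The next two theorems exclude the first possibility for the Gaussian kernel, and the second for Mat\'ern kernels on the line.

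\begin{theorem}[Infinite KL divergence after one step]\label{t:gauss}
Suppose Assumptions~\ref{a:mirror}--\ref{a:smooth} hold and $\kappa$ is Gaussian. Suppose $\Lambda/E$ is unbounded on a set where $\norm W\norm{W^{-1}}$ is bounded; for $d=1$ this just means $\Gamma=\infty$. Then for all $\gamma,\varepsilon>0$ there is an admissible $\mu_0$ with
\[
\KL(\mu_0\mid\pi)\le\varepsilon,\qquad I(\mu_0)\le\varepsilon,\qquad \KL(\mu_1\mid\pi)=\infty .
\]
\end{theorem}

\begin{theorem}[Convergence dichotomy]\label{t:matern}
Suppose Assumptions~\ref{a:mirror}--\ref{a:smooth} hold and $d=1$. Let $\kappa$ be a Mat\'ern kernel with $\hat\kappa(\xi)\propto(\lambda^2+\xi^2)^{-j}$, where $\lambda>0$ and $j\ge2$ is an integer.
\begin{enumerate}
\item[(i)] If $\Gamma<\infty$, the iterates of Theorem~\ref{t:pos} converge weakly to $\pi$.
\item[(ii)] If $\Gamma=\infty$, then for all $\gamma,\varepsilon>0$ there are $m>0$ and an admissible $\mu_0$, with $\KL(\mu_0\mid\pi)\le\varepsilon$ and $I(\mu_0)\le\varepsilon$, such that every $\mu_n$ with $n\ge1$ has an atom of mass at least $m$. No subsequence converges weakly to $\pi$.
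\item[(iii)] In case (ii), suppose also that $W\to\infty$ at each infinite end of $\Omega$ and that $\liminf|b|>0$ at each finite end. Then $\inf_{n\ge1}I(\mu_n)>0$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) remain true however the step-sizes after the first are chosen.

\subsection{The Threshold $3/2$}\label{sec:threshold}

Although $\Gamma$ depends on the target, some mirror functions fail for all targets.

\begin{corollary}\label{c:ray}
Suppose Assumptions~\ref{a:mirror} and~\ref{a:kernel} hold, and $\Omega$ contains a ray $\{\theta_0+se:s\ge0\}$, $|e|=1$, with
\[
\int_0^\infty\norm{\nabla^2\Psi(\theta_0+se)}^2\,ds<\infty .
\]
Then for every target satisfying Assumptions~\ref{a:V} and~\ref{a:int}, the ratio $\Lambda/E$ is unbounded on this ray, and $\gamma^*(\Delta)=0$ for all $\Delta>0$.
\end{corollary}

On $\Omega=(0,\infty)^d$, consider the family
\[
\Psi_r(\theta)=\sum_{i=1}^d\psi_r(\theta_i),\qquad \psi_r''(s)=\frac{(1+s)^{r-1}}{s},\qquad 1\le r\le2 .
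\]
Up to affine terms, $\Psi_1$ is the entropic mirror function. For $r>1$, the function $\psi_r$ grows like $s^r$. Only $\Psi_2$ is strongly convex.

\begin{corollary}\label{c:32}
Each $\Psi_r$ satisfies Assumptions~\ref{a:mirror} and~\ref{a:smooth}. Let $\kappa$ satisfy Assumption~\ref{a:kernel}, and let $\Delta>0$.
\begin{enumerate}
\item[(i)] If $r<3/2$, then $\gamma^*(\Delta)=0$ for every target satisfying Assumptions~\ref{a:V} and~\ref{a:int}. Theorem~\ref{t:gauss} applies if $\kappa$ is Gaussian. Theorem~\ref{t:matern}(ii) applies if $d=1$ and $\kappa$ is as in that theorem.
\item[(ii)] Let $\bar\pi=\mathcal N(0,\Id)$, or let $\pi(\theta)\propto\prod_i\theta_i^{a-1}e^{-\theta_i^q}$ with $a>0$ and $q\ge1$. These targets satisfy Assumptions~\ref{a:V} and~\ref{a:int}, and
\[
\gamma^*(\Delta)>0\iff r\ge3/2 .
\]
For $d=1$ and $r<3/2$, they also satisfy the extra conditions of Theorem~\ref{t:matern}(iii).
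\end{enumerate}
\end{corollary}

\begin{remark}
Take $d=1$, $\bar\pi=\mathcal N(0,1)$, $\kappa(u)=(1+|u|)e^{-|u|}$ and $r<3/2$. All assumptions of \cite{SR} hold except strong convexity of $\Psi$. Yet for every step-size there are initial distributions, arbitrarily close to $\pi$ in KL, for which $\frac1n\sum_{k<n}I(\mu_k)$ does not tend to zero. So the complexity bounds of \cite{SR}, in their form for general $\mu_0$, fail along with the descent lemma.
\end{remark}

\section{Conclusion}\label{sec:concl}

Within Assumptions~\ref{a:mirror}--\ref{a:int}, the strong convexity hypothesis of \cite{SR} can be weakened to $\Gamma<\infty$ and no further. On the orthant, the entropic mirror function never satisfies this condition. Replacing it by $\Psi_{3/2}$ restores the descent lemma and the $O(1/n)$ rate for Gamma and half-normal targets.

The negative results concern the population limit, fixed kernels in the primal variable, and worst-case initial distributions chosen after the step-size. They do not address a prescribed initialization, finitely many particles, or radial kernels in the dual variable. We have proved non-convergence only for Mat\'ern kernels in dimension one. We leave open whether weak convergence can also fail for the Gaussian kernel.

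\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{p:step}}

We have $\norm W\le\sqrt{\Gamma E}\le\sqrt\Gamma\,E$, so $\mu$ is admissible by Lemma~\ref{l:V}. Write $g=g_\mu$, $T=T_\mu$, $I=I(\mu)$, $\mathcal E=\int E\,d\mu$ and $A=WJg$. With $u=\theta-\eta$, formula \eqref{eq:g} gives
\begin{equation}\label{eq:A}
W(\theta)Jg_\mu(\theta)=\int\big[W(\theta)b(\eta)\,\nabla\kappa(u)^\top+W(\theta)W(\eta)\nabla^2\kappa(u)\big]\,d\mu(\eta).
\end{equation}
Replace $W(\theta)$ by $W(\eta)$ inside the integral. The difference has norm at most $\ell(1+|u|)$, and Assumption~\ref{a:kernel} absorbs the factor $1+|u|$. Therefore
\[
\norm{A(\theta)}\le B\int\big(\Lambda+\ell|b|+\ell\norm W\big)\,d\mu\le D\mathcal E\le\frac1{2\gamma}.
\]
By \eqref{eq:det}, $\det JT>0$ everywhere. The map $T$ is proper, since $T(x)-x$ is bounded. By Hadamard's theorem, a proper $C^1$ local diffeomorphism of $\R^d$ is a diffeomorphism. Changing variables,
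\begin{equation}\label{eq:change}
\KL(\mu^+\mid\pi)-\KL(\mu\mid\pi)=\int\big[V\circ T-V-\log\det JT\big]\,d\bar\mu .
\end{equation}

Expand the logarithm as a power series. Using $|\tr A^k|\le\norm A_{HS}^2\norm A^{k-2}$ for $k\ge2$ and then \eqref{eq:rkhs}, we get
\[
-\log\det(\Id-\gamma A)\le\gamma\tr A+\gamma^2\norm A_{HS}^2\le\gamma\tr A+\gamma^2B\Gamma E\,I .
\]
Also by \eqref{eq:rkhs}, $L\gamma|g|\le L\gamma(L+\sqrt{Bd\Gamma})\mathcal E\le\frac12$. Taylor's formula and Lemma~\ref{l:V} then give
\[
V\circ T-V\le-\gamma\,b\cdot g+\tfrac12e^{1/2}\gamma^2LE\,I\le-\gamma\,b\cdot g+\gamma^2LE\,I .
\]
Insert both bounds into \eqref{eq:change} and apply \eqref{eq:stein} with $h=g$. The result is at most
\[
-\gamma I+\gamma^2(L+B\Gamma)\mathcal E I\le-\frac\gamma2I.\qquad\square
\]

\section{Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:V}]
Gr\"onwall's inequality and \eqref{eq:L0L1} give
\begin{equation}\label{eq:gron}
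\norm{\nabla^2V(x+z)}\le e^{L_1|z|}\big(L_0+L_1|\nabla V(x)|\big).
\end{equation}
Write $\nabla V(x)=|\nabla V(x)|\,\mathbf n$ with $|\mathbf n|=1$. For $z\in\BB(-2\rho\mathbf n,\rho)$ we have $z\cdot\mathbf n\le-\rho$ and $|z|\le3\rho$. If $\rho>0$ is small enough in terms of $L_0,L_1$, then for these $z$,
\[
V(x+z)\le V(x)-\rho|\nabla V(x)|+\tfrac{9e}2\rho^2\big(L_0+L_1|\nabla V(x)|\big)\le V(x)+1-\tfrac\rho2|\nabla V(x)| .
\]
Hence $\bar\pi(\BB(x,3\rho))\ge\operatorname{vol}(\BB(0,\rho))\,e^{-V(x)-1}$. The left side tends to zero as $|x|\to\infty$, so $V(x)\to\infty$.

Since $V(x+z)\ge\min V$, the same display gives $|\nabla V|\le2E/\rho$. With \eqref{eq:L0L1}, this proves the first inequality of the lemma. The second follows from $|\nabla\log E|\le L$.

For the third, put $s=1/(d+2)$. By H\"older's inequality,
\[
\int e^{-(1-s)V}dx\le\Big(\int(1+|x|)e^{-V}dx\Big)^{1-s}\Big(\int(1+|x|)^{-d-1}dx\Big)^s<\infty .
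\]
So $\int e^{sE}d\pi<\infty$, and we apply \eqref{eq:DV} with $f=sE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:move}]
The curve $\theta_s=\nabla\Psi^*(x+sz)$ satisfies $\dot\theta_s=W(\theta_s)z$. So $f(s)=|\theta_s-\eta-sW(\eta)z|$ satisfies
\[
f(s)\le\ell|z|\int_0^s\big(1+|W(\eta)z|+f(t)\big)\,dt\qquad(0\le s\le1).
\]
Gr\"onwall's inequality gives the claim.
\end{proof}

All our examples are perturbations of $\pi$. Let $\sigma=\sum_im_i\nu_i$ be a finite or countable positive combination of probability measures, with $\sum_i m_i\le1$. Put
\[
\mu[\sigma]=(1-\sigma(\Omega))\pi+\sigma,\qquad
\cost(\sigma)=\sum_im_i\Big(\KL(\nu_i\mid\pi)+\int(E+\norm W)\,d\nu_i\Big).
\]
The cost refers to the given decomposition. If it is finite, then $\mu[\sigma]$ is admissible. By $g_\pi=0$, convexity and \eqref{eq:rkhs},
\begin{equation}\label{eq:cost}
g_{\mu[\sigma]}=g_\sigma,\qquad \KL(\mu[\sigma]\mid\pi)\le\sum_im_i\KL(\nu_i\mid\pi),\qquad \sigma(\Omega)+\norm{g_\sigma}_{\cH}\le C\cost(\sigma).
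\end{equation}

For $0<\delta\le1$, the \emph{bump} $\nu_{x,\delta}$ is the measure whose dual image is uniform on $\BB(x,\delta)$. By Lemma~\ref{l:V},
\begin{equation}\label{eq:bump}
\KL(\nu_{x,\delta}\mid\pi)\le d\log(1/\delta)+CE(x),
\end{equation}
where $C$ depends only on $V$.

The next lemma describes the field of a bump placed where $\Lambda/E$ is large. The mirror function may depend on $n$, provided that $\ell$, $V$ and $\kappa$ do not.

\begin{lemma}\label{l:limit}
Let $\eta_n=\nabla\Psi^*(x_n)$. Write $W_n,b_n,E_n$ for the values of $W,b,E$ at $\eta_n$, and put $t_n=1/\Lambda(\eta_n)$. Suppose $t_nE_n\to0$. Then $t_n\norm{W_n}\to0$ and $\norm{W_n}\to\infty$. Along a subsequence,
\[
v_n:=t_nW_nb_n\to v,\qquad M_n:=t_nW_n^2\to M\succeq0,\qquad |v|+\norm M=1 .
\]
Along this subsequence, suppose $|z_n|=O(1/\norm{W_n})$ and $W_nz_n\to y$, and put $\nu_n=\nu_{x_n+z_n,t_n}$. Then $t_n\int(E+\norm W)\,d\nu_n\to0$. For any $\theta_n\in\Omega$ with $\theta_n-\eta_n\to u$,
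\begin{equation}\label{eq:limit}
t_nW(\theta_n)Jg_{\nu_n}(\theta_n)\to v\,\nabla\kappa(u-y)^\top+M\nabla^2\kappa(u-y).
\end{equation}
\end{lemma}

\begin{proof}
We have $t_n\to0$, $t_n|b_n|\le Lt_nE_n\to0$, and $t_n\norm{W_n}\le\sqrt{t_n}\to0$. Moreover,
\[
1=|v_n|+\norm{M_n}\le\norm{W_n}\,t_n\big(|b_n|+\norm{W_n}\big).
\]
This gives $\norm{W_n}\to\infty$ and the convergent subsequence.

On the support of $\nu_n$, the dual distance to $x_n$ is $O(1/\norm{W_n})$. By Lemmas~\ref{l:V} and~\ref{l:move}, uniformly for $\eta$ in this support,
\[
\eta-\eta_n\to y,\qquad W(\eta)-W_n=O(1),\qquad E(\eta)=O(E_n),\qquad |b(\eta)-b_n|=O\big(E_n/\norm{W_n}\big).
\]
Also $W(\theta_n)-W_n=O(1)$. It follows that, uniformly in $\eta$,
\[
t_n(E+\norm W)(\eta)\to0,\qquad t_nW(\theta_n)b(\eta)\to v,\qquad t_nW(\theta_n)W(\eta)\to M .
\]
Now use \eqref{eq:A}.
\end{proof}

The last lemma measures the effect of a degenerate Jacobian. Here $\Psi$ and $\gamma$ are fixed.

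\begin{lemma}\label{l:compress}
Fix $\omega>0$ and $N\ge1$, and put $m_\delta=\omega/\log(1/\delta)$. For small $\delta$, let $y_\delta$ lie in a fixed bounded set, and let $\mu_\delta\ge m_\delta\nu_{y_\delta,\delta}$ be admissible. Suppose $|\det JT_{\mu_\delta}|\le C\delta^N$ on $\BB(y_\delta,\delta)$, with $C$ independent of $\delta$. Then
\[
\limsup_{\delta\to0}\cost(m_\delta\nu_{y_\delta,\delta})\le d\omega,
\qquad
\liminf_{\delta\to0}\KL(\mu_\delta^+\mid\pi)\ge(d+N)\omega .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:bump}. Let $S=T_{\mu_\delta}(\BB(y_\delta,\delta))$. By the area formula, $S$ has volume $O(\delta^{d+N})$. The density $e^{-V}$ is bounded, so $\bar\pi(S)\le p_\delta:=C'\delta^{d+N}$. On the other hand, $\bar\mu_\delta^+(S)\ge m_\delta$. For small $\delta$, apply \eqref{eq:DV} with $f=\log(m_\delta/p_\delta)\mathbf 1_S$:
\[
\KL(\mu_\delta^+\mid\pi)\ge m_\delta\log(m_\delta/p_\delta)-\log(1+m_\delta)\longrightarrow(d+N)\omega .\qedhere
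\]
\end{proof}

\section{Main Theory}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
We have $D\le C(1+\Gamma)$, with $C$ depending only on $V,\kappa,\ell$. Take $c=1/(2CC_V)$. If $\KL(\mu_n\mid\pi)\le\Delta$, then Lemma~\ref{l:V} shows that Proposition~\ref{p:step} applies to $\mu_n$. In particular, $\KL(\mu_{n+1}\mid\pi)\le\Delta$. Induction gives the first inequality, and summing it gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
Suppose the statement fails for $C=n$, for every large $n$. We obtain mirror functions $\Psi_n$ and step-sizes $\gamma_n>0$ for which no such $\mu_0$ exists. We can choose points $\eta_n$ such that $Q_n=\Lambda(\eta_n)/E_n$ satisfies
\[
Q_n\to\infty,\qquad \gamma_nQ_n/\log Q_n\to\infty .
\]
Indeed, take $Q_n\ge\Gamma_n/2$ if $\Gamma_n<\infty$, and take $Q_n$ large enough otherwise. Apply Lemma~\ref{l:limit} and pass to its subsequence.

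\emph{Step 1: the limiting determinant changes sign.}
Since $\phi'<0$ and $\phi'\to0$ at infinity, there is $\rho>0$ with $a_2:=\phi''(\rho)>0$. Put $a_1=-\phi'(\rho)/\rho>0$. For a unit vector $e$,
\[
\nabla\kappa(\rho e)=-a_1\rho e,\qquad \nabla^2\kappa(\rho e)=-a_1\Id+(a_1+a_2)ee^\top .
\]
If $M\ne0$, choose $e$ with $Me=\lambda e$, $\lambda>0$ and $e\cdot v\le0$. If $M=0$, take $e=-v$ and $\lambda=0$. In both cases, $\zeta:=a_2\lambda-a_1\rho\,e\cdot v>0$. Put $A=2/\zeta$ and
\[
\mathcal D(u)=\det\big(\Id-A\,v\nabla\kappa(u)^\top-AM\nabla^2\kappa(u)\big).
\]
The formula for the determinant of a rank one update gives
\[
\mathcal D(\rho e)=\det(\Id+a_1AM)\,\frac{1-A\zeta}{1+a_1A\lambda}<0 .
\]
Since $\nabla^2\kappa(0)$ is a nonpositive multiple of $\Id$, we have $\mathcal D(0)\ge1$.

\emph{Step 2: a cheap perturbation creates a fold.}
Put $\nu_n=\nu_{x_n,t_n}$ and $m_n=At_n/\gamma_n$. Since $1/t_n=Q_nE_n$, the bound \eqref{eq:bump} gives
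\[
m_n+m_n\KL(\nu_n\mid\pi)\le C\,\frac{1+\log Q_n}{\gamma_nQ_n}\to0 .
\]
Put $\xi_n=\rho t_nW_ne/\lambda$ if $M\ne0$, and $\xi_n=-\rho t_nb_n$ if $M=0$. Then $\xi_n\to0$ and $W_n\xi_n\to\rho e$. By Lemma~\ref{l:move}, $\nabla\Psi_n^*(x_n+\xi_n)-\eta_n\to\rho e$.

Apply \eqref{eq:det} and \eqref{eq:limit} with $y=0$. The determinant $\det JT_{\mu[m_n\nu_n]}$ tends to $\mathcal D(0)>0$ at $x_n$, and to $\mathcal D(\rho e)<0$ at $x_n+\xi_n$.

Choose $\omega$ with $d\omega<\Delta$ and $(d+1)\omega>(1+\frac1{2d})\Delta$. Fix $n$ so large that the two determinants have opposite signs, $m_n<\frac12$, and $m_n\KL(\nu_n\mid\pi)<\Delta-d\omega$.

\emph{Step 3: place mass on the fold.}
For $s\in[0,1]$, put $y(s)=x_n+s\xi_n$ and
\[
\mu_{s,\delta}=\mu\big[m_n\nu_n+m_\delta\nu_{y(s),\delta}\big].
\]
The bumps are supported in a fixed compact subset of $\Omega$. Recall that $\nabla^2\kappa$ is bounded and Lipschitz, and that $\Psi_n\in C^3$. Hence the matrices $JT_{\mu_{s,\delta}}$ are bounded and Lipschitz near the segment $y([0,1])$, uniformly in $s$ and in small $\delta$. They differ there from $JT_{\mu[m_n\nu_n]}$ by $O(m_\delta)$.

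For small $\delta$, the continuous function $s\mapsto\det JT_{\mu_{s,\delta}}(y(s))$ therefore changes sign. Let $s_\delta$ be a zero. By the Lipschitz bound, Lemma~\ref{l:compress} applies to $\mu_{s_\delta,\delta}$ with $N=1$. Together with \eqref{eq:cost}, it shows that for small $\delta$,
\[
\KL(\mu_{s_\delta,\delta}\mid\pi)<\Delta,\qquad \KL(\mu_{s_\delta,\delta}^+\mid\pi)>\Big(1+\frac1{2d}\Big)\Delta .
\]
This contradicts the choice of $\Psi_n$ and $\gamma_n$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:ray}]
Along the ray,
\[
\Big|\frac d{ds}\log E\Big|=\frac{|b\cdot W^{-1}e|}{E}=\frac{|Wb\cdot W^{-2}e|}{E}\le\frac\Lambda E\,\norm{\nabla^2\Psi}^2 .
\]
If $\Lambda/E$ were bounded on the ray, then $E$ would be bounded there. By Lemma~\ref{l:V}, the dual image of the ray would be bounded. This is impossible, because the continuous map $\nabla\Psi^*$ sends bounded sets to bounded sets. So $\Gamma=\infty$, and Theorem~\ref{t:neg} applies.
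\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:32}]
The integral of $\psi_r''$ diverges at $0$ and at $\infty$, so $\psi_r'$ maps onto $\R$. We have $W=\operatorname{diag}(w(\theta_i))$ with $w(s)=(1+s)^{2-r}-(1+s)^{1-r}$. All derivatives of $w$ of positive order are bounded. This gives Assumptions~\ref{a:mirror} and~\ref{a:smooth}.

On the ray $\theta=(s,\dots,s)$, $s\ge1$, the matrix $W$ is a multiple of $\Id$, and $\norm{\nabla^2\Psi_r}^2\asymp s^{2r-4}$. This is integrable for $r<3/2$, so (i) follows from Corollary~\ref{c:ray}.

For (ii), first let $\bar\pi=\mathcal N(0,\Id)$. Then $b=x$ and $E=1+|x|^2/2$. Assumption~\ref{a:V} is clear. Assumption~\ref{a:int} holds because $\norm W\le Ce^{C|x|}$, by Lemma~\ref{l:move}. If $r\ge3/2$, then $w(s)\asymp s^{2-r}\le s^{r-1}\asymp\psi_r'(s)$ for large $s$. So $\norm W\le C(1+|x|)$, and $\Gamma<\infty$.

For the second family, $V(x)=\sum_if(x_i)$, where
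\[
f(\psi_r'(s))=s^q-a\log s+(r-1)\log(1+s)+\text{const}.
\]
Derivatives of $f$ are computed by applying $w(s)\,d/ds$. As $s\to0$, we get $f'\to-a$ and $f''\to0$. As $s\to\infty$, we get $f'\sim qs^{q+1-r}$ and $f''=O(s^{q+2-2r})$. Hence $|f''|\le C(1+|f'|)$, which gives \eqref{eq:L0L1}. The two moment conditions hold because $|\log\theta_i|$ and $\theta_i$ are $\pi$-integrable. If $r\ge3/2$, then
\[
\Lambda\le C\sum_i\big(1+\theta_i^{q+3-2r}+\theta_i^{4-2r}\big)\le C\sum_i(1+\theta_i^q)\le CE .
\]

For both families, Theorem~\ref{t:pos} and part (i) now give the equivalence. Finally, let $d=1$ and $r<3/2$. Then $W\to\infty$ at infinity, while at the origin $b$ tends to $-\infty$ or to $-a$.
\end{proof}

\section{The Gaussian and Mat\'ern Cases}

In this section, $\Psi$ and $\gamma$ are fixed.

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
We first prove the following claim.
\begin{quote}
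Let $\sigma$ be a finite positive combination of bumps, possibly zero, of mass less than $\frac12$. For all $\varepsilon',R>0$ there is another such combination $\sigma'$ with $\cost(\sigma')\le\varepsilon'$ and $\KL(\mu[\sigma+\sigma']^+\mid\pi)>R$.
\end{quote}
Put $\omega=\varepsilon'/(3d)$, and fix an integer $N\ge1$ with $N\omega>R$. We will make the Jacobian determinant vanish to order $N$ at a point. Apply Lemma~\ref{l:limit} to points $\eta_n$ at which $\norm{W_n}\norm{W_n^{-1}}$ is bounded.

\emph{Step 1: a nondegenerate zero of the limiting problem.}
Let $\mathcal P$ be the space of polynomials of degree at most $N+1$ with no constant term. Let $\mathcal Q$ be the space of polynomials of degree at most $N-1$. For $p\in\mathcal P$, let $\Phi(p)\in\mathcal Q$ be the Taylor polynomial at $0$ of
\[
\det\big(\Id-v\nabla p^\top-M\nabla^2p\big).
\]
If $v\ne0$, put $e=v/|v|$ and $p_0(u)=e\cdot u/|v|$. If $v=0$, choose a unit vector with $Me=e$, and put $p_0(u)=(e\cdot u)^2/2$. In both cases the matrix above equals $\Id-ee^\top$ at $p=p_0$, and its adjugate is $ee^\top$. Therefore $\Phi(p_0)=0$, and $d\Phi(p_0)p$ is the Taylor polynomial of
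\[
-(e\cdot\nabla)\big(e\cdot v+(Me)\cdot\nabla\big)p .
\]
Each of the two factors maps the space of all polynomials onto itself. Indeed, each is either a nonzero directional derivative, or a nonzero constant plus an operator that lowers the degree. Removing from $p$ its constant term and its terms of degree above $N+1$ does not change the Taylor polynomial in question. So $d\Phi(p_0):\mathcal P\to\mathcal Q$ is onto.

\emph{Step 2: realization by positive weights.}
Let $P_y\in\mathcal P$ be the Taylor polynomial at $0$ of $\kappa(\cdot-y)-\kappa(y)$. No nonzero differential operator with constant coefficients annihilates a Gaussian, so the $P_y$ span $\mathcal P$. Also $\int P_y\,dy=0$, because each coefficient is a multiple of a derivative of $\kappa$ of positive order. A linear functional that is nonnegative on all $P_y$ must therefore vanish. Hence the convex cone generated by the $P_y$ is all of $\mathcal P$.

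Choose a basis among the $P_y$, and write $p_0$ minus the sum of this basis as a positive combination. We obtain points $y_1,\dots,y_k$ and $c^*\in(0,\infty)^k$ such that the $P_{y_i}$ span $\mathcal P$ and $\sum_ic_i^*P_{y_i}=p_0$.

The map $F(c)=\Phi(\sum_ic_iP_{y_i})$ vanishes at $c^*$ and is a submersion there. So it has a continuous right inverse $\chi$, with values in $(0,\infty)^k$, on a closed ball of some radius $\rho>0$ about $0\in\mathcal Q$. Let $\mathcal C$ be the compact image of $\chi$. Every continuous map $\tilde F:\mathcal C\to\mathcal Q$ with $|\tilde F-F|\le\rho$ has a zero. To see this, apply Brouwer's theorem to $q\mapsto q-\tilde F(\chi(q))$, which maps the ball into itself.

\emph{Step 3: an exact zero for the update.}
Put $\nu_{n,i}=\nu_{x_n+W_n^{-1}y_i,\,t_n}$. For $c\in\mathcal C$, put
\[
\sigma_{n,c}=\gamma^{-1}t_n\sum_ic_i\nu_{n,i}.
\]
Lemma~\ref{l:limit} applies to each $\nu_{n,i}$, because $\norm{W_n^{-1}}=O(1/\norm{W_n})$. With \eqref{eq:bump}, it gives $\cost(\sigma_{n,c})\to0$ uniformly on $\mathcal C$.

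At $\theta_n=\eta_n$, the limit \eqref{eq:limit} also holds for derivatives of every order. Indeed, differentiate \eqref{eq:A}. If all derivatives fall on $\kappa$, the proof of Lemma~\ref{l:limit} applies unchanged. If some derivative falls on $W(\theta)$, then by Assumption~\ref{a:smooth} the term is $O\big(t_n\int(E+\norm W)\,d\nu_{n,i}\big)$, which tends to zero.

Next, $\norm{W_n}\le C(1+|\eta_n|)$, so $|\eta_n|\to\infty$. Since $\sigma$ has compact support and $\kappa$ is Gaussian, $WJg_\sigma$ and all its derivatives tend to zero at $\eta_n$.

For an admissible $\mu$, let $\Theta_n(\mu)\in\mathcal Q$ be the Taylor polynomial at $0$ of
\[
u\mapsto\det\big(\Id-\gamma WJg_\mu\big)(\eta_n+u).
\]
We have shown that $\Theta_n(\mu[\sigma+\sigma_{n,c}])\to F(c)$ uniformly on $\mathcal C$. Fix $n$ such that the difference is at most $\rho/2$ and $\cost(\sigma_{n,c})\le\min(\varepsilon'/2,1/4)$ on $\mathcal C$. Put
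\[
\sigma'_{c,\delta}=\sigma_{n,c}+m_\delta\nu_{x_n,\delta}.
\]
The last term changes $\Theta_n$ by $O(m_\delta)$. By Step 2, for each small $\delta$ there is $c_\delta\in\mathcal C$ with $\Theta_n(\mu[\sigma+\sigma'_{c_\delta,\delta}])=0$.

Near $\eta_n$, the derivatives of order $N$ of the determinant are bounded uniformly in $c$ and $\delta$. By \eqref{eq:det} and Taylor's formula, $|\det JT|\le C\delta^N$ on $\BB(x_n,\delta)$ for this measure. Lemma~\ref{l:compress} now proves the claim, with $\sigma'=\sigma'_{c_\delta,\delta}$ and $\delta$ small.

\emph{Step 4: superposition.}
Fix $\sigma$ as in the claim and let $\cost(\sigma'')\to0$, where $\sigma''$ may be a countable combination. Then $\mu[\sigma+\sigma'']\to\mu[\sigma]$ in total variation. By \eqref{eq:rkhs} and \eqref{eq:cost}, the update maps converge uniformly. Hence $\mu[\sigma+\sigma'']^+\to\mu[\sigma]^+$ weakly. By lower semicontinuity, a strict inequality $\KL(\mu[\sigma]^+\mid\pi)>R$ survives all additions of sufficiently small cost.

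Start from a small $\varepsilon_0\in(0,\frac12)$. Using the claim and this observation, choose $\sigma_i$ and $\varepsilon_i>0$ inductively so that $\cost(\sigma_i)\le2^{-i}\min(\varepsilon_0,\dots,\varepsilon_{i-1})$ and
\[
\KL\big(\mu[\sigma_1+\dots+\sigma_i+\sigma'']^+\mid\pi\big)>i\qquad\text{whenever }\cost(\sigma'')\le\varepsilon_i .
\]
Let $\mu_0=\mu[\sum_i\sigma_i]$. The tail after the $i$-th term has cost at most $\varepsilon_i$, so $\KL(\mu_1\mid\pi)>i$ for every $i$. The total cost is at most $\varepsilon_0$, so \eqref{eq:cost} gives the two bounds on $\mu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:matern}]
We use three properties of $\kappa$. First, $P\kappa$ is the Dirac mass at $0$, where $P$ is a constant multiple of $(\lambda^2-\partial^2)^j$. Second, the distributional derivatives of $\kappa$ up to order $2j$ are finite measures. Away from $0$ they are smooth and decay exponentially. Third, $\cH=H^j(\R)$ contains $C_c^\infty(\R)$, and its norm is translation invariant.

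\emph{Part (i).}
Let $(\mu_n)$ be any admissible sequence with $I(\mu_n)\to0$, and let $\nu$ be a vague limit point on $\Omega$. By \eqref{eq:stein}, $(W\nu)'+b\nu=0$ in the sense of distributions. So $W\nu$ is a multiple of $e^{-V\circ\Psi'}=W\pi$, that is,
\begin{equation}\label{eq:vague}
\nu=c\pi\quad\text{for some }c\in[0,1].
\end{equation}
The iterates of Theorem~\ref{t:pos} satisfy $I(\mu_n)\to0$, and they are tight by Lemma~\ref{l:V}. Hence $c=1$ for every limit point, which proves (i).

\emph{Part (ii).}
We make the first update constant on an interval. Apply Lemma~\ref{l:limit}. Now $M_n>0$ and $v_n$ are scalars, with $M_n+|v_n|=1$.

Fix $R>2$. By Lemma~\ref{l:move}, for large $n$ the interval $[\eta_n-R,\eta_n+R]$ lies in $\Omega$, and its dual image lies within distance $(R+1)/W_n$ of $x_n$. As in Lemma~\ref{l:limit}, uniformly for $|u|\le R$,
\[
\frac{W(\eta_n+u)}{W_n}\to1,\qquad \beta_n(u):=\frac{t_nW_n^2\,b(\eta_n+u)}{W(\eta_n+u)}\to v,\qquad E(\eta_n+u)=O(E_n).
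\]
Let $\chi=\mathbf 1_{[-R,R]}$. For $\tau\in L^\infty(\R)$, let $\sigma_\tau$ be the measure whose density at $\eta_n+u$ is
\[
\frac{t_nW_n}{\gamma W(\eta_n+u)}\,\chi(u)\tau(u).
\]
Put $K_n=M_n\kappa'+v_n\kappa$. By \eqref{eq:g},
\begin{equation}\label{eq:conv}
\gamma W_n\,g_{\sigma_\tau}(\eta_n+\cdot)=K_n*\tau+\mathcal R_n\tau,
\qquad
\mathcal R_n\tau:=\kappa*\big((\beta_n-v_n)\chi\tau\big)-K_n*\big((1-\chi)\tau\big).
\end{equation}

Let $X$ be the space of functions on $(-1,1)$ whose weak derivatives up to order $2j$ are bounded. We want \eqref{eq:conv} to agree on $(-1,1)$, up to a constant, with
\[
G_n(u)=W_n\big(\Psi'(\eta_n+u)-x_n\big).
\]
We have $G_n(0)=0$ and $G_n'=W_n/W(\eta_n+\cdot)$. By Assumption~\ref{a:smooth}, $\norm{G_n}_X\le C_1$ for large $n$.

We first invert convolution with $K_n$. Fix a bounded linear extension $G\mapsto\tilde G$ from $X$ to functions on $\R$ with the same regularity, supported in $[-2,2]$. A fundamental solution of $M_n\partial+v_n$ is
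\[
Z_n(u)=
\begin{cases}
M_n^{-1}e^{-v_nu/M_n}\mathbf 1_{u>0},&v_n\ge0,\\
-M_n^{-1}e^{-v_nu/M_n}\mathbf 1_{u<0},&v_n<0 .
\end{cases}
\]
Since $M_n+|v_n|=1$, we have $\norm{Z_n}_\infty\le2$ or $\norm{Z_n}_1\le2$. Put $S_nG=Z_n*P\tilde G$. Then
\[
\norm{S_nG}_\infty\le8\|P\tilde G\|_\infty\le C_0\norm G_X,\qquad K_n*S_nG=\kappa*P\tilde G=\tilde G,
\]
where $C_0$ is independent of $n$ and $R$.

By the second property of $\kappa$,
\[
\norm{\mathcal R_n}_{L^\infty\to X}\le C\sup_{|u|\le R}|\beta_n(u)-v_n|+Ce^{-\lambda R/2},
\]
again with $C$ independent of $n$ and $R$. Fix $R$ so large that this is at most $1/(4C_0)$ for all large $n$. Put $A=4C_0C_1$. The map
\[
\tau\mapsto A+S_n(G_n-\mathcal R_n\tau)
\]
is a contraction of $L^\infty(\R)$. Its fixed point $\tau$ satisfies
\[
\norm{\tau-A}_\infty\le\frac A4+\frac14\big(A+\norm{\tau-A}_\infty\big).
\]
Hence $A/3\le\tau\le5A/3$, and $\sigma_\tau$ is a positive measure.

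On $(-1,1)$, the fixed point equation gives $K_n*\tau+\mathcal R_n\tau=G_n+Av_n\int\kappa$. By \eqref{eq:conv}, the function $\Psi'-\gamma g_{\sigma_\tau}$ is constant on $(\eta_n-1,\eta_n+1)$.

The mass of $\sigma_\tau$ is of order $t_n$. Its normalization has dual density at most $CW_n$, and so has KL divergence at most $\log(CW_n)+CE_n$. Therefore
\[
\cost(\sigma_\tau)\le Ct_n(E_n+W_n)\to0 .
\]
Fix a large $n$ and take $\mu_0=\mu[\sigma_\tau]$. By \eqref{eq:cost}, it satisfies the two bounds in (ii). The first update sends $(\eta_n-1,\eta_n+1)$ to a single point, which creates an atom of some mass $m>0$. Every later iterate is a pushforward of $\mu_1$, so it has an atom of mass at least $m$.

Weak convergence to the atomless measure $\pi$ would force uniform convergence of the distribution functions. The atoms rule this out along every subsequence.

\emph{Part (iii).}
Suppose the infimum is zero. Then there are admissible measures $\mu_n$ with $I(\mu_n)\to0$, having atoms of mass at least $m$ at points $\theta_n$. Pass to a subsequence along which $\mu_n\to c\pi$ vaguely, as in \eqref{eq:vague}, and $\theta_n$ converges in $[-\infty,\infty]$. Since $c\pi$ has no atoms, $\theta_n$ tends to an end of $\Omega$.

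Suppose this end is finite, say the left one. Near it, $b$ has constant sign and is bounded away from zero. Since $V(x)\to\infty$ as $x\to-\infty$, we have $b\le-c_0<0$ there. Choose $h\in C_c^\infty(\R)$, $h\ge0$, equal to $1$ near this end and supported in a small neighbourhood of it. The restriction of $h'$ to $\Omega$ has compact support. Since $g_\pi=0$,
\[
\int Wh'\,d\mu_n\to c\int Wh'\,d\pi=c\int bh\,d\pi .
\]
For any continuous cutoff $0\le\zeta\le1$ with compact support in $\Omega$, and for large $n$,
\[
\int bh\,d\mu_n\le\int\zeta bh\,d\mu_n-c_0m .
\]
Letting $n\to\infty$ and then $\zeta\uparrow1$, we get $\limsup_n\int(bh-Wh')\,d\mu_n\le-c_0m$. By \eqref{eq:stein}, this contradicts $I(\mu_n)\to0$.

Suppose the end is infinite. Then $W(\theta_n)\to\infty$. Put $N_n=W(\theta_n)+|b(\theta_n)|$. By Lemma~\ref{l:move} and \eqref{eq:gron}, along a subsequence,
\[
W(\theta_n+u)/N_n\to\alpha,\qquad b(\theta_n+u)/N_n\to\beta
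\]
locally uniformly in $u$, for constants with $\alpha+|\beta|=1$. Let $\nu$ be a vague limit point on $\R$ of the translates of $\mu_n$ by $-\theta_n$. Apply \eqref{eq:stein} to $h(\cdot-\theta_n)/N_n$ with $h\in C_c^\infty(\R)$. In the limit, $\alpha\nu'+\beta\nu=0$. Thus $\nu$ is zero or has a smooth density. But $\nu(\{0\})\ge m$, a contradiction.
\end{proof}

\end{document}
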